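# A Converse to the Theorem of the Three Types in One-Parametric Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-parameter families of linear-quadratic optimization problems have no generalized critical points of type 3 or 4. We determine all problem classes with this property among those given by two finite-dimensional spaces of analytic objective and constraint functions on a domain in $\mathbb R^n$, $n\ge3$, in which value and gradient can be prescribed at any point. The constraints must be affine, up to a common factor, in suitable local coordinates. The objectives must be quotients with a fixed denominator, whose numerators are either quadratic, or affine plus a multiple of one function. This function is the square root of a quadratic, or has a semi-definite Hessian without simple zeros. Provided some objective has a nondegenerate critical point, we also decide exactly when generic families have only the types 1, 2 and 5.

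**Keywords:** one-parametric optimization, generalized critical points, turning points, fractional quadratic programming

**AMS subject classification:** 90C31, 90C32, 58K05, 53A20

## 1. Introduction

Let $P(t)$, $t\in\mathbb R$, be a family of smooth optimization problems in $\mathbb R^n$. A feasible pair $(\bar x,\bar t)$ is a *generalized critical point* (g.c. point) if the gradients of the objective and of the active constraints are linearly dependent there. By a theorem of Jongen, Jonker and Twilt [8], a generic family has five types of g.c. points. Type 1 is nondegenerate, and at types 2 and 5 the active set changes. At types 3 and 4 the curve of g.c. points turns back while the active set stays fixed. These two types are basic obstacles for pathfollowing methods [3].

For quadratic objectives and affine constraints, only the types 1, 2 and 5 occur generically. This *Theorem of the Three Types* was announced by Henn et al. [6] and proved by Jonker, Still and Twilt [9]. The proof rests on the linearity of the critical point equations. We ask for the converse:

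*For which classes of objective and constraint functions does the Theorem of the Three Types hold?*

We answer this for $n\ge3$ and for linear spaces of analytic functions in which value and gradient can be prescribed at any point. Types 3 and 4 turn out to be absent for exactly three kinds of classes (theorem 3.1). If some objective has a nondegenerate critical point, the full Theorem of the Three Types holds for two of these kinds, and holds for the third exactly under a tangency condition (theorem 3.2). Linearity of the critical point equations is not needed: the list contains all quadratic functions divided by a fixed quadratic denominator without zeros. On the other hand, on $\mathbb R^n$, with affine constraints and arbitrary linear terms in the objective, quadratic programming is the only indefinite case (corollary 3.2).

Earlier genericity results start from a given class of data and describe its singularities; besides [6,8,9], see [5] for constraint sets with several parameters. Günzel [4] showed that convex quadratic problems already exhibit all generic local topological types of stationary point sets. We know of no earlier work that recovers the class from its singularities.

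Our proof meets two topics in geometry. Maps from the plane to 3-space that take lines to plane curves were classified by Timorin [13] and by Petrushchenko and Timorin [12]. The two alternatives in lemma 5.3 correspond to their quadratic and co-trivial maps, and the trivector used there is taken from [13]. The core of lemma 5.5 is the classical characterization of quadrics due to Maschke, Pick and Berwald, cf. [11]. Both lemmas are proved here in full.

Section 2 fixes the setting and section 3 states the results. Section 4 contains examples, one of which shows that $n\ge3$ is needed. The proofs are given in section 5.

## 2. Generalities

Throughout, $X\subset\mathbb R^n$ is open and connected, and $n\ge3$. We write Aff and Quad for the polynomials of degree at most 1 and at most 2.

**Definition 2.1.** A finite-dimensional linear space of real analytic functions on $X$ is *ample* if, for each $x\in X$, the 1-jets $(u(x),\nabla u(x))$ of its elements fill $\mathbb R^{n+1}$. A *class* is a pair $(F,G)$ of ample spaces with $1\in F$. It is *nondegenerate* if some $f\in F$ has a nondegenerate unconstrained critical point.

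The linear-quadratic class is $(\mathrm{Quad},\mathrm{Aff})$. Let $0\le m<n$ and $s\ge0$. A *family of size* $(m,s)$ is a $C^1$-curve in $\mathcal D=F\times G^{m+s}$. It represents the problems

$$P(t):\qquad \min_{x\in X} f(x,t)\quad\text{subject to}\quad g_i(x,t)=0\ \ (i\le m),\qquad g_i(x,t)\le0\ \ (m<i\le m+s).$$

The space $C^1(\mathbb R,\mathcal D)$ carries the strong $C^1$-topology [7]. Gradients are taken with respect to $x$, unless stated otherwise.

Consider a g.c. point with $r$ active constraints. LICQ means that their gradients are independent. Under LICQ, SC means that the multipliers of the active inequalities are nonzero. ND means that the objective, restricted to the common zero set of the active constraints, has a nonsingular Hessian. The five types of [8] are as follows.

- **Type 1.** LICQ, SC and ND hold.
- **Type 2.** LICQ and ND hold, and exactly one active inequality $g_j$ has multiplier zero. Deleting $g_j$ gives a point of type 1, on a critical curve $\tilde x(t)$, and $\gamma:=\frac{d}{dt}g_j(\tilde x(t),t)\ne0$.
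- **Type 3.** LICQ and SC hold. In local coordinates on the zero set of the active constraints, the Hessian of $f$ has a one-dimensional kernel $\mathbb Rv$, and $\partial_v^3f\neq0$, $\partial_t\partial_vf\ne0$.
- **Type 4.** We have $1\le r\le n$, and the active gradients satisfy a unique (up to a factor) relation $\sum\mu_i\nabla g_i=0$, with $\mu_i\ne0$ for the inequalities. The function $L=\sum\mu_ig_i$ has $\partial_tL\neq0$. On the common kernel of the active gradients, the Hessian $W$ of $L$ is nonsingular and the gradient $w$ of $f$ satisfies $w^{\mathrm T}W^{-1}w\ne0$.
- **Type 5.** We have $r=n+1$, the active gradients with respect to $(x,t)$ are independent, and deleting any one active inequality gives a point of type 1.

**Definition 2.2.** A class has the *three types property* if, for every size, the families having only g.c. points of types 1, 2 and 5 form a dense set.

Suppose that $\dim G=n+1$. Take a basis $e_0,\dots,e_n$ of $G$ with $e_0(\bar x)>0$. Since $G$ is ample, the quotients $e_i/e_0$ are coordinates near $\bar x$. We call them a *linear chart*, and take its image to be a ball. Dividing the constraints by $e_0$ changes neither the feasible sets nor the types. So in a linear chart we treat $G$ as Aff. Likewise, after division by $e_0^2$, we treat
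$$G^2:=\operatorname{span}\{gh\mid g,h\in G\}$$
as Quad.

For an analytic function $\varphi$, let $\mathcal H_\varphi(x)$ be the Hessian at $x$ of $\varphi-g$, where $g\in G$ has the same 1-jet at $x$ as $\varphi$. In a linear chart this is $e_0$ times the ordinary Hessian of $\varphi/e_0$. For $G=\mathrm{Aff}$ it is the Hessian of $\varphi$.

## 3. Results

**Theorem 3.1** (Classes without types 3 and 4). *Let $(F,G)$ be a class, $n\ge3$, and fix a size with $m+s\ge n$. No family of this size has a g.c. point of type 3 or 4 if and only if $\dim G=n+1$ and one of the following holds.*

**(Q)** *$F\subset G^2/d$, where $d\in G^2$ has no zeros.*

**(R)** *$F\subset(G+\mathbb R\varphi)/d$, where $d\in G+\mathbb R\varphi$ has no zeros, and $\varphi$ is the square root of a positive element of $G^2$.*

**(C)** *$F\subset(G+\mathbb R\varphi)/d$, where $d\in G+\mathbb R\varphi$ has no zeros, $\varphi$ is analytic, $\mathcal H_\varphi$ is semi-definite at each point, and the first derivatives of $\mathcal H_\varphi$ vanish wherever $\mathcal H_\varphi$ does.*

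*In these cases types 3 and 4 are absent for all sizes.*

For $G=\mathrm{Aff}$, the conditions on $\varphi$ in (C) hold for every convex analytic function.

**Theorem 3.2** (Classes with three types). *A nondegenerate class, $n\ge3$, has the three types property if and only if $\dim G=n+1$ and either (Q) holds, or (R) holds, or (C) holds together with*

**(T)** *along every analytic hypersurface on which $\mathcal H_\varphi$ has constant rank less than $n$, the kernel of $\mathcal H_\varphi$ is tangent to the hypersurface.*

*The families having only types 1, 2 and 5 then form a residual set. If $X$ and the functions in $F$ and $G$ are semialgebraic, this set contains an open and dense set.*

Condition (T) is void if $\mathcal H_\varphi$ is definite. For $X=\mathbb R^n$, $G=\mathrm{Aff}$ and $F=\mathrm{Quad}$ we recover [9, theorem 3.1] for $n\geq 3$.

**Corollary 3.1.** *If a class admits no g.c. points of type 3 or 4, then $\dim F\le\frac12(n+1)(n+2)$. If moreover $\dim F\ge n+3$, then (Q) holds.*

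**Corollary 3.2** (Characterization of quadratic programming). *Let $X=\mathbb R^n$ and $G=\mathrm{Aff}\subset F$. Suppose that some $f\in F$ has an indefinite Hessian at some point. Then the class admits no g.c. points of type 3 if and only if $F\subset\mathrm{Quad}$.*

**Interpretation.** The absence of type 4 forces the constraints to be linear. Type 3 can then be avoided in two ways. In case (C) there is only one nonlinear term, and it is semi-definite. In cases (Q) and (R) the level sets of the objectives lie on quadrics, and so every degenerate critical point lies on a segment of critical points (lemma 5.6). In a nondegenerate class, this makes degeneracy a phenomenon of codimension at least two.

## 4. Examples

In all examples $G=\mathrm{Aff}$.

**Example 1** (Rayleigh quotients). By theorem 3.2, the space $F=\mathrm{Quad}/(1+\|x\|^2)$ gives a class with the three types property. The unconstrained critical points correspond to eigenvectors $(1,x)$ of a symmetric matrix of order $n+1$. Generically there are $n+1$ of them, rather than one as in [9]. Degeneracy means a multiple eigenvalue, which has codimension two by the non-crossing rule of von Neumann and Wigner [10]. So this rule and the theorem of [9] reflect the same fact, for the denominators $1+\|x\|^2$ and $1$.

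**Example 2** (Where the turning points go). On $\{x_1>0\}$ consider $f=(\|x\|^2+t)/x_1$, which belongs to case (Q). The critical set lies on the parabola $t=x_1^2$, $x_2=\dots=x_n=0$. This parabola does turn, but only where the denominator vanishes. The homogenized denominator $d=1$ vanishes on the hyperplane at infinity; compare the g.c. points at infinity in [9].

**Example 3** (One nonlinear term). Let $n=3$, $\varphi=(1+x_1^2-x_2^2-x_3^2)^{1/2}$, and let $X$ be the set where the radicand is positive. Then $F=\mathrm{Aff}+\mathbb R\varphi$ has the three types property by (R). It does not satisfy (Q), since $\varphi$ is irrational. It does not satisfy (C), since $\varphi$ has a saddle point.

On the positive orthant, $\mathrm{Aff}+\mathbb R\sum x_i\log x_i$ has the three types property by (C) and (T). Adding the convex function $\|x\|^2$ to this space produces points of type 3, by corollary 3.1.

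For $\varphi=x_1^4+x_2^2+\dots+x_n^2$, the space $\mathrm{Aff}+\mathbb R\varphi$ admits no points of type 3. But (T) fails on $\{x_1=0\}$, and so does the three types property.

**Example 4** (The plane is exceptional). Let $n=2$ and $F=\operatorname{span}\{1,e^{x_1},e^{x_2}\}$. The $k$-th derivative of $f\in F$ in direction $v$ has the form $\alpha v_1^{k-1}+\beta v_2^{k-1}$. If it vanishes for $k=1,2$, then $\alpha=\beta=0$ or $v_1=v_2$, so it vanishes for $k=3$. Hence type 3 does not occur, and neither does type 4 (see the first parts of the proofs of lemmas 5.1 and 5.2).

In each of (Q), (R) and (C), some nonconstant quotient of two elements of $F$ would be a rational function. This is impossible, because $1,e^{x_1},e^{x_2}$ are linearly independent over the polynomials. So theorem 3.1 fails for $n=2$.

## 5. Proofs

For a function $a(x,v)$ of a point $x$ and a vector $v$, we put $a'=\sum v_i\,\partial a/\partial x_i$. Thus, for a function $u(x)$, the derivatives $u',u'',\dots$ are forms in $v$ of degree $1,2,\dots$.

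**Lemma 5.1.** *If $\dim G=n+1$, no family has a g.c. point of type 4. If $\dim G>n+1$ and $m+s\ge n$, some family has one, and all nearby families have a g.c. point that is not of type 1, 2 or 5.*

*Proof.* At a point of type 4, the function $L(\cdot,\bar t)\in G$ has vanishing 1-jet and nonzero Hessian. This is impossible if $\dim G=n+1$.

Let the components of $\Psi$ be a basis of $G$. Suppose that every $g\in G$ with vanishing 1-jet at a point has vanishing Hessian there. Then the second derivatives of $\Psi$ lie in the $(n+1)$-dimensional space spanned by $\Psi$ and its first derivatives. So this space does not depend on $x$. It contains $\Psi(X)$, and hence $\dim G=n+1$.

If $\dim G>n+1$, there are therefore $g\in G$, $\bar x$ and $v$ with $g(\bar x)=0$, $\nabla g(\bar x)=0$ and $g''(\bar x,v)\ne0$. Choose $g_1,\dots,g_{n-1}\in G$ vanishing at $\bar x$, whose gradients there form a basis of $v^\perp$. Choose $e\in G$ with $e(\bar x)=1$, and $f\in F$ with $f'(\bar x,v)\ne0$. Put
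$$g_n=g-g_1-\dots-g_{n-1}+te,\qquad g_i=-e\quad(i>n).$$
Then $(\bar x,0)$ is of type 4, with $L=g+te$.

Let $\tau$ parametrize the curve $g_1=\dots=g_{n-1}=0$. The equations $g_n=\partial_\tau g_n=0$ in $(\tau,t)$ have a regular solution at our point, and it persists under perturbation. There LICQ fails with $n$ active constraints, which excludes types 1, 2 and 5. □

From now on $\dim G=n+1$. Consider the following condition on $F$, required in every linear chart and at every $(x,v)$:

$$u\in F,\quad u=u'=u''=0\quad\Longrightarrow\quad u'''=0.\tag{N}$$

It is preserved when $F$ is multiplied by an analytic function without zeros.

**Lemma 5.2.** *If (N) holds, no family has a g.c. point of type 3. If (N) fails and $m+s\ge n$, some family has one, and all nearby families have a g.c. point that is not of type 1, 2 or 5.*

*Proof.* In a linear chart the active constraints define an affine subspace. At a point of type 3, the kernel vector $v$ therefore gives $f'=f''=0\ne f'''$. As $1\in F$, this violates (N).

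Conversely, let $f'=f''=0\ne f'''$ at $(\bar x,v)$. The gradients at $\bar x$ of the functions $u\in F$ with $u'=0$ fill $v^\perp$, which has dimension at least 2. So some $u\in F$ has $u'=u''=0$ and $\nabla u(\bar x)\neq0$. After adding a small multiple of $u$ to $f$, we may assume $\nabla f(\bar x)\ne0$.

Choose $n-1$ constraints vanishing at $\bar x$, whose gradients form a basis of $v^\perp$ with sum $\nabla f(\bar x)$. Let the other constraints be negative at $\bar x$. Take $e\in F$ with $e'(\bar x,v)\ne0$. For the objective $f+te$, the point $(\bar x,0)$ is of type 3.

Let $\psi(\tau,t)$ be the objective along the zero curve of the active constraints. The equations $\partial_\tau\psi=\partial_\tau^2\psi=0$ have a regular solution at our point, and it persists. There LICQ holds and ND fails, which excludes types 1, 2 and 5. □

The next lemma is the main step.

**Lemma 5.3.** *Let $V$ be an ample space satisfying (N) on a ball in $\mathbb R^n$, $n\ge3$. On a smaller ball there is a positive analytic function $\rho$ such that either $V\subset\rho\,\mathrm{Quad}$, or a subspace of codimension at most one in $V$ is contained in $\rho\,\mathrm{Aff}$.*

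*Proof.* Let $\Phi$ be the map to $E=\mathbb R^{\dim V}$ whose components are a basis of $V$. Elements of $V$ correspond to linear forms on $E$, so (N) says
$$\Phi'''\in\operatorname{span}\{\Phi,\Phi',\Phi''\}.\tag1$$
For fixed $x$ we work in $\bar E=E/\mathbb R\Phi(x)$. Since $V$ is ample, we may identify $v\in\mathbb R^n$ with the class of $\Phi'(x,v)$. Let $H(v)$ and $K(v)$ be the classes of $\Phi''$ and $\Phi'''$.

We use de Rham's division lemma [2], that is, the exactness of the Koszul complex in degrees below $n$. Since $n\ge3$, it gives:

> If $\Lambda(v)$ is a polynomial with values in $\bigwedge^k\bar E$, $k\in\{1,2\}$, and $v\wedge\Lambda(v)=0$, then $\Lambda(v)=v\wedge\tilde\Lambda(v)$ for a polynomial $\tilde\Lambda$.

Put $\Omega=\Phi\wedge\Phi'\wedge\Phi''$. Call $x$ *special* if $\Omega(x,\cdot)$, or equivalently $v\wedge H(v)$, is divisible by a nonzero quadratic form $\sigma(v)$. The special points form a closed set, which does not change when $\Phi$ is divided by a positive function. At a special point, two applications of the division lemma give
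$$H(v)=\alpha(v)v+\sigma(v)p,\tag2$$
with a linear form $\alpha$ and a vector $p$. If $v\wedge H$ has a cubic factor, the division lemma shows that it vanishes identically. So at a non-special point the greatest common divisor of the components of $v\wedge H$ has degree at most one.

*Case 1: some ball consists of non-special points.*

Write $v\wedge H=\sigma\Lambda$, where $\Lambda$ has coprime components and $\deg\sigma\le1$. By (1), $v\wedge K=\kappa\Lambda$ for a rational function $\kappa$, which is a polynomial by coprimality. Suppose that $\sigma$ is linear. For $v\neq0$ on the hyperplane $\sigma=0$ we have $H(v)\in\mathbb Rv$, and hence $K(v)\in\mathbb Rv$ by (1). So $\sigma$ divides $\kappa$.

In either case $A=\kappa/\sigma$ is a linear form and $v\wedge(K-AH)=0$. The division lemma now gives
$$u'''=Au''+Bu'+Cu\qquad\text{for all }u\in V,\tag3$$
where $A,B,C$ are forms in $v$ of degrees $1,2,3$. They are unique, since $\Omega(x,\cdot)\not\equiv0$, and hence analytic in $x$.

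Fix a vector $w$. Let $D$ and $\delta$ denote differentiation along $w$ in the variables $x$ and $v$, respectively. Then
$$\delta u^{(k)}=k\,Du^{(k-1)}.\tag4$$
Differentiating (3) shows that $u''''-(A'+A^2+B)u''$ is a combination of $u'$ and $u$. Let $u$ satisfy $u=u'=Du=0$ at $(x,v)$. At this point (3) and (4) give
$$\delta u''''=\delta(A'+A^2+B)\,u''+(A'+A^2+B)\,\delta u'',$$
$$Du'''=(DA)u''+\tfrac13A\big((\delta A)u''+A\,\delta u''\big)+\tfrac12B\,\delta u''.$$
Put $S=B-A'+\frac13A^2$ and $\omega(v,w)=\delta(A')-2DA$. Note that $\omega$ is the exterior derivative of the 1-form $A$. The relation $\delta u''''=4Du'''$ becomes
$$(\delta S+2\omega)\,u''=S\,\delta u''.$$
Denote the polarizations of $S$ and $H$ by $S(v,w)$ and $H(v,w)$, and put $M(v,w)=S(v,w)+\omega(v,w)$. The last relation holds for all linear forms on $\bar E$ that annihilate $v$ and $w$. Therefore
$$M(v,w)\;v\wedge w\wedge H(v)=M(v,v)\;v\wedge w\wedge H(v,w).\tag5$$

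We claim that $M=0$. Suppose first that $M$ has rank at least 2. Then $M(v,w)$ is an irreducible polynomial in $(v,w)$. By (5), $v\wedge w\wedge H(v)$ vanishes identically if $M(v,v)$ does, and is divisible by $M(v,v)$ otherwise.

Suppose next that $M(v,w)=a(v)b(w)\ne0$. Cancel $a(v)$ in (5), and combine the result with the same identity with $v$ and $w$ interchanged. This gives
$$b(w)^2\;v\wedge w\wedge H(v)=b(v)^2\;v\wedge w\wedge H(w).$$

In both situations one nonzero quadratic form in $v$ divides $w\wedge v\wedge H(v)$ for all $w$. Since $n\ge3$, each component of $v\wedge H$ occurs, up to sign, as a component of $w\wedge v\wedge H$ for some coordinate vector $w\in\mathbb R^n$. So $x$ is special, a contradiction.

Thus $S=0$ and $\omega=0$. Hence $A=3\rho'/\rho$ for a positive function $\rho$. Replacing $V$ by $V/\rho$, we obtain $A=0$. The same argument applied to this space gives $B=S=0$, so that $u'''=Cu$.

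Finally, take $u$ with $u=u'=0$ and $Du\ne0$ at $(x,v)$. The relation $\delta u''''=4Du'''$ reads $C\,Du=4C\,Du$. So $C=0$, and the original space lies in $\rho\,\mathrm{Quad}$.

*Case 2: all points are special.*

We first find a subspace $W\subset V$ of codimension at most one, and analytic forms $\alpha,\beta$ in $v$ of degrees 1 and 2, such that
$$u''=\alpha u'+\beta u\qquad\text{for all }u\in W.\tag6$$
If $\Omega\equiv0$, take $W=V$.

Otherwise, shrink the ball so that $\Omega(x,\cdot)\not\equiv0$ for all $x$. At one point choose $v_1,v_2$ with $\sigma(v_i)\ne0$ and $v_1,v_2,p$ independent. The two planes $\operatorname{span}\{v_i,H(v_i)\}$ are distinct at this point and at nearby points, and by (2) they meet in $\mathbb Rp$. So on a smaller ball $p$ can be chosen as an analytic map to $E$, independent of $\Phi$ at each point. Then
$$\Phi''=\alpha\Phi'+\beta\Phi+\sigma p$$
with unique, hence analytic, coefficients.

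Differentiating this equation and using (1), we find $p'\in\operatorname{span}\{\Phi,\Phi',p\}$ whenever $\sigma(v)\ne0$. Modulo $\operatorname{span}\{\Phi,p\}$, the linear maps $v\mapsto p'$ and $v\mapsto\Phi'$ thus have dependent values for every $v$. The second map has rank at least $n-1\ge2$. Hence $p'\equiv\lambda\Phi'$ for a function $\lambda(x)$.

Replace $p$ by $p-\lambda\Phi$. Then $dp=\theta p+\eta\Phi$ with 1-forms $\theta$ and $\eta$. Exterior differentiation gives $\eta\wedge d\Phi\equiv0$ modulo $\operatorname{span}\{\Phi,p\}$, and the rank bound forces $\eta=0$. So the line $\mathbb Rp$ is constant, and its annihilator $W$ satisfies (6).

On a smaller ball, choose a positive $u_0\in W$. The quotients $z=u/u_0$, $u\in W$, satisfy $z''=\chi z'$ with the 1-form $\chi=\alpha-2u_0'/u_0$. Their gradients span a space of dimension at least $n-1\geq2$. The relation $\delta z'''=3Dz''$ from (4) reads
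$$\big(\chi'-\tfrac12\chi^2\big)Dz+\big(\delta(\chi'+\tfrac14\chi^2)-3D\chi\big)z'=0.$$
For generic $(v,w)$ the pairs $(Dz,z')$ span $\mathbb R^2$, so both coefficients vanish. Hence $\chi'=\frac12\chi^2$ and $\delta(\chi')=2D\chi$.

The second equation says that $\chi$ is closed, so $\chi=-2\ell'/\ell$ with $\ell>0$. The first then gives $\ell''=0$, and so $(\ell z)''=0$. Thus $W\subset(u_0/\ell)\,\mathrm{Aff}$. □

Two further lemmas are needed to pass from a ball to $X$.

**Lemma 5.4.** *If $dF\subset G^2$ for some nonzero $d\in G^2$, then (Q) holds, possibly with another denominator.*

*Proof.* Suppose $d(\bar x)=0$. Regard elements of $G^2$ as quadratic forms in a basis of $G$, and let $\pi$ be an irreducible complex factor of $d$ vanishing at $\bar x$. Each $f\in F$ extends holomorphically near $\bar x$. So the product of $d$ and $f$ vanishes on an open piece of $\{\pi=0\}$, and is divisible by $\pi$.

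Since $\dim F\ge n+1$, the factor $\pi$ is linear. It can be taken real, because otherwise $\pi\bar\pi$ would divide all these products. For $g=d/\pi\in G$ we get $gF\subset G$, with equality by dimension. As $G$ has no common zero, $g$ has no zeros. Thus $F\subset G^2/g^2$. □

**Lemma 5.5.** *Let $dF=G_0+\mathbb R\varphi$, where $d$ is analytic without zeros and $G_0\subset G$ has codimension at most one. If (N) holds, then one of the following holds: (Q); (R), after changing $\varphi$ by an element of $G$ and a sign; or (C).*

*Proof.* We first show that, in linear charts,
$$\varphi''=0\quad\Longrightarrow\quad\varphi'''=0.\tag7$$
A violation is a simple zero of $\varphi''$ along a line, and it persists on all nearby lines. The space $G_0$ is either Aff or consists of the affine functions vanishing at one point of projective space. So we may assume that $G_0$ restricts onto all affine functions of the line. Subtracting the tangent function from $\varphi$ then contradicts (N).

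If $\mathcal H_\varphi$ is semi-definite at each point, (7) gives (C). Otherwise, take a linear chart centered at a point where $\mathcal H_\varphi$ is indefinite, and subtract the tangent affine function. Then $\varphi=\varphi_2+\varphi_3+\cdots$, with $\varphi_k$ homogeneous of degree $k$. By (7), $\varphi_3$ vanishes on the real zero set of the indefinite form $\varphi_2$. So $\varphi_3=\ell\varphi_2$ with a linear form $\ell$.

Let $\Pi$ be a 2-plane through $0$ on which $\varphi_2$ is indefinite. Near $0$, the Hessian of $\varphi|_\Pi$ has two fields of null directions. Along an integral curve $x(\tau)$, differentiate the equation $\mathcal H_\varphi(\dot x,\dot x)=0$ and use (7). This gives $\mathcal H_\varphi(\dot x,\ddot x)=0$, so $\ddot x$ is parallel to $\dot x$. The curves are therefore straight, and $\varphi$ is affine along them.

Thus the graph of $\varphi|_\Pi$ is a doubly ruled surface of negative curvature. It lies on the nonsingular quadric through three rulings of one family. Comparing Taylor coefficients at $0$, we see that the equation of this quadric is
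$$\varphi=\varphi_2+\ell\varphi+c_\Pi\varphi^2\quad\text{on }\Pi.$$
Consider those planes $\Pi$ which contain a fixed vector at which $\varphi_2>0$. Restriction to the line through this vector shows that they all have the same constant $c_\Pi=c$. They cover the open cone $\{\varphi_2<0\}$. By analyticity,
$$c\varphi^2+g\varphi\in G^2\quad\text{on }X,\qquad\text{for some } g\in G\setminus\{0\}.$$

If $c=0$, then $gdF\subset G^2$. In particular $gd\in G^2$, and lemma 5.4 gives (Q).

If $c\ne0$, replace $\varphi$ by $\varphi+g/(2c)$, so that $\varphi^2\in G^2$. If $\varphi$ had a zero, then in a linear chart the polynomial $\varphi^2$ would equal the square of the linear Taylor term of $\varphi$ at that zero. This would give $\varphi\in G$ and $\mathcal H_\varphi\equiv0$. So $\varphi$ has no zeros, and (R) holds. □

For the opposite direction we use the following observation.

**Lemma 5.6.** *Assume (Q) or (R). In a linear chart, let $\Gamma$ be an affine subspace and $\bar x$ a critical point of $f|_\Gamma$, $f\in F$. If $v$ lies in the kernel of the Hessian of $f|_\Gamma$ at $\bar x$, then $\bar x+\tau v$ is a critical point of $f|_\Gamma$ for all small $\tau$.*

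*Proof.* Near $\bar x$ we have $f-f(\bar x)=eP$, with $e(\bar x)\ne0$ and $P\in\mathrm{Quad}$. This is clear in case (Q).

In case (R), write $d\,(f-f(\bar x))=g+c\varphi$. If $c=0$ we are done. Otherwise $g(\bar x)=-c\varphi(\bar x)\ne0$, so $g-c\varphi$ does not vanish at $\bar x$. Multiplying by it gives $g^2-c^2\varphi^2\in\mathrm{Quad}$.

Now $P|_\Gamma$ is a quadratic form in $x-\bar x$ with $v$ in its kernel. So it vanishes, together with its gradient, at all points $\bar x+\tau v$. □

**Proof of theorem 3.1.** *Sufficiency.* By lemmas 5.1 and 5.2 it suffices to verify (N). In cases (Q) and (R), apply lemma 5.6 with $\Gamma$ a line.

In case (C) it suffices to verify (7). Where $\mathcal H_\varphi$ vanishes, this is assumed. Near any other point, $\mathcal H_\varphi$ is semi-definite of one fixed sign, so every zero of $\varphi''$ along a line is an extremum.

*Necessity.* By lemmas 5.1 and 5.2, $\dim G=n+1$ and (N) holds. Apply lemma 5.3 to $F$ in a linear chart.

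In the first alternative, $1\in F$ shows that $1/\rho$ is quadratic. So $dF\subset G^2$ on a ball, for some nonzero $d\in G^2$. This extends to $X$ by analyticity, and lemma 5.4 gives (Q).

In the second alternative, a subspace $W\subset F$ of codimension at most one equals $\rho G_0$ on a ball. Here $G_0\subset G$ has dimension at least $n$. Let $u_g\in W$ correspond to $g\in G_0$. The identities $u_gh=u_hg$, for $g,h\in G_0$, hold on $X$. So $\rho=u_g/g$ extends analytically to the complement of the common zeros of $G_0$.

At a common zero, choose a linear chart in which $G_0=\operatorname{span}\{x_1,\dots,x_n\}$. The identity $u_{x_1}x_2=u_{x_2}x_1$ shows that $x_1$ divides $u_{x_1}$. So $\rho$ is analytic on all of $X$.

If $\rho$ vanished at a point, the 1-jets of $W$ there would span at most one dimension, and those of $F$ at most two. This contradicts ampleness. With $d=1/\rho$ we therefore have $dF=G_0+\mathbb R\varphi$ for some analytic $\varphi$, possibly zero. Lemma 5.5 completes the proof. □

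**Proof of the corollaries.** Corollary 3.1 follows by counting dimensions in (Q), (R) and (C).

In corollary 3.2, the inclusion $F\subset\mathrm{Quad}$ is a case of (Q), so it excludes type 3. Conversely, suppose that type 3 is absent. Type 4 is absent by lemma 5.1, so theorem 3.1 applies.

If (Q) holds, then $dx_i\in\mathrm{Quad}$ for all $i$. So $d$ is affine without zeros on $\mathbb R^n$, hence constant, and $F\subset\mathrm{Quad}$.

If (Q) fails, then $\dim F\le n+2$, so $F=\mathrm{Aff}+\mathbb Rf$. Lemma 5.5 with $\varphi=f$ shows that $f$ is an affine function plus or minus $\sqrt P$, with $P\in\mathrm{Quad}$ positive on $\mathbb R^n$. But $\sqrt P$ is the Euclidean norm of an affine map, hence convex. This contradicts the indefiniteness of the Hessian of $f$. □

We turn to genericity. Call a subset of a manifold *thin* if it lies in countably many analytic submanifolds of codimension at least two. We use two standard consequences of the stratification of analytic sets [1]:

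- A proper analytic subset of a connected analytic manifold is an analytic hypersurface near each of its points outside a thin set.
- An analytic map to $\mathbb R^N$ whose rank is everywhere at most $N-2$ has a thin image.

For $0\le r\le n$ put $\mathcal D_r=F\times G^r$. Let $\mathcal C_r$ consist of all $(f,g_1,\dots,g_r,x)$ such that the $g_i$ vanish at $x$, their gradients there are independent, and $\nabla f(x)$ lies in their span. By ampleness, $\mathcal C_r$ is a vector bundle over the manifold of admissible $(g_1,\dots,g_r,x)$. It has the same dimension as $\mathcal D_r$, it is connected if $r<n$, and its projection to $X$ is a submersion.

Let $\pi:\mathcal C_r\to\mathcal D_r$ be the projection, and let $\Delta_r\subset\mathcal C_r$ be the set where ND fails. In a linear chart, write $\Gamma$ for the common zero set of the $g_i$. The kernel of $d\pi$ consists of the vectors $(0,v)$ with $v$ in the kernel of the Hessian of $f|_\Gamma$ at $x$.

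**Lemma 5.7.** *Let the class be nondegenerate. If (Q) or (R) holds, then all sets $\pi(\Delta_r)$ are thin. If (C) and (T) hold, the same is true. If (C) holds and (T) fails, some $\pi(\Delta_r)$ with $r<n$ contains a hypersurface.*

*Proof.* The set $\Delta_n$ is empty, so let $r<n$. A nonsingular quadratic form has nonsingular restrictions of every dimension. Since the class is nondegenerate, $\Delta_r$ is therefore a proper analytic subset of $\mathcal C_r$. Let $\Delta$ be the part of $\Delta_r$ where it is a hypersurface. For thinness it suffices to show that $\ker d\pi$ meets the tangent space of $\Delta$ nontrivially at a dense set of points of $\Delta$.

In cases (Q) and (R), lemma 5.6 provides a segment through each point of $\Delta$ that lies in a fibre of $\pi$. It consists of non-isolated critical points, so it lies in $\Delta_r$. Its direction is the required vector.

In case (C), nondegeneracy gives $\dim F\geq n+2$. Hence $F=(G+\mathbb R\varphi)/d$ and $\varphi\notin G$. At a point of $\mathcal C_r$ write $f-f(x)=(g+c\varphi)/d$. The Hessian of $f|_\Gamma$ at $x$ is the restriction of $c\,\mathcal H_\varphi(x)/d(x)$. In particular, nondegeneracy shows that $Z=\{\det\mathcal H_\varphi=0\}$ is nowhere dense.

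Assume (T), and consider a point of $\Delta$. If $c=0$, then $f$ is constant on $\Gamma$, and we again have a segment. If $c\ne0$, then by semi-definiteness a nonzero kernel vector $v$ of the restricted Hessian lies in $\ker\mathcal H_\varphi(x)$. So near such a point the projection $\Delta\to X$ takes values in $Z$.

This projection has rank at least $n-1$, being the restriction of a submersion to a hypersurface. Its rank is thus exactly $n-1$, and $\Delta$ is locally the full preimage of a hypersurface $Z'\subset Z$. On a dense open part of $Z'$ the rank of $\mathcal H_\varphi$ is locally constant. There $v$ is tangent to $Z'$ by (T), and so $(0,v)$ is tangent to $\Delta$.

Now suppose that (T) fails. Then $\mathcal H_\varphi$ has constant corank $k\ge1$ on a hypersurface $Z'$, and some $v\in\ker\mathcal H_\varphi(\bar x)$ is not tangent to $Z'$ at $\bar x$. Put $r=k-1$. Choose $\Gamma$ through $\bar x$, of dimension $n-r$, whose direction space meets this kernel exactly in $\mathbb Rv$. Put $f=(\varphi-g)/d$, where $g\in G$ has the 1-jet of $\varphi$ at $\bar x$.

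The preimage $Y$ of $Z'$ in $\mathcal C_r$ is a hypersurface. It lies in $\Delta_r$, because $(n-r)+k>n$. At the chosen point, semi-definiteness gives $\ker d\pi=\mathbb R(0,v)$, which is not tangent to $Y$. So $\pi|_Y$ is an immersion there. □

**Proof of theorem 3.2.** *Necessity.* By lemmas 5.1 and 5.2, the three types property implies $\dim G=n+1$ and (N). So types 3 and 4 are absent, and theorem 3.1 gives (Q), (R) or (C).

Suppose that (C) holds and (T) fails. Take a family of size $(r,0)$ crossing the hypersurface of lemma 5.7 transversally. All nearby families cross it too. Each of them has a g.c. point where LICQ holds and ND fails, contradicting the three types property.

*Sufficiency.* Whether a g.c. point is of type 1, 2 or 5 depends only on the data $y(\bar t)\in\mathcal D$ and on their velocity $\dot y(\bar t)$. Let $\mathcal B\subset\mathcal D\times\mathcal D$ be the set of pairs $(y,\dot y)$ that give a g.c. point of none of these types. We show that $\mathcal B$ is thin. For any choice of $r$ of the constraints, each of the following conditions defines a thin set.

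(a) We have $r\le n$, and the constraints are linearly dependent in $G$. This has codimension $n+2-r\ge2$.

(b) We have $r=n+2$, and the constraints have a common zero. The data together with such a zero form a manifold of dimension $\dim\mathcal D-2$.

(c) We have $r\le n$, and the data lie in $\pi(\Delta_r)$. This is lemma 5.7.

(d) We have $r\le n$, and two multipliers vanish at a point of $\mathcal C_r$ over the data. The multipliers map each fibre of the vector bundle $\mathcal C_r$ linearly onto $\mathbb R^r$, so this has codimension two in $\mathcal C_r$.

(e) We have $r\le n$, the multiplier of some $g_j$ vanishes at a point of $\mathcal C_r$ over the data, ND holds after deleting $g_j$, and $\gamma=0$. The first requirement defines a hypersurface in $\mathcal C_r$. The number $\gamma$ is a linear form in $\dot y$, which is nonzero because $\dot g_j(x)$ enters with coefficient one.

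(f) We have $r=n+1$, and the constraints have a common zero $x$ at which any $n$ of their gradients are independent. Moreover, either $\nabla f(x)$ lies in the span of $n-1$ of these gradients, or $\sum\mu_i\dot g_i(x)=0$, where $\sum\mu_i\nabla g_i(x)=0$ is their nontrivial relation. The data together with such a zero form a manifold of dimension $\dim\mathcal D-1$, and each alternative is one further nontrivial linear condition.

Let $(y,\dot y)$ avoid all these sets. Since $\dim G=n+1$, independent elements of $G$ have independent gradients at a common zero. So by (a), any $n$ or fewer active gradients are independent. A g.c. point with at most $n$ active constraints is then of type 1 or 2, by (c), (d) and (e). By (b) the only other possibility is $n+1$ active constraints, and by (f) such a point is of type 5. Hence $\mathcal B$ is thin.

Cover $\mathcal B$ by countably many compact subsets of submanifolds of codimension at least two. By the jet transversality theorem [7], the curves $y(\cdot)$ for which $(y(t),\dot y(t))$ avoids one given such subset form an open and dense set. The intersection of these sets is residual, and it is dense by the Baire property of the strong topology.

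In the semialgebraic case, $\mathcal B$ is semialgebraic by the Tarski–Seidenberg principle. Its closure then also has codimension at least two, and the families avoiding this closure form an open and dense set. □
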